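\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\title{How Exact Must a Line Search Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
With exact line search, nonlinear conjugate gradient methods and L-BFGS reduce the error on a quadratic with condition number $\kappa$ by a fixed factor in $O(\sqrt\kappa)$ iterations. We ask how large a relative error $\delta$ in the step size this acceleration can survive. For the Polak--Ribi\`ere--Polyak and Hestenes--Stiefel methods we prove that it survives if and only if $\delta=O(1/\kappa)$. Moreover, one error of size $O(\kappa^{-1/2})$ can slow these methods permanently to the order of steepest descent. The Fletcher--Reeves and Dai--Yuan methods, in contrast, tolerate errors of order $\kappa^{-1/2}$ at every step. For L-BFGS with any fixed memory and any fixed $\delta>0$, we show that the worst-case complexity on quadratics is $\Theta(\kappa\log(1/\eps))$, already in three variables. All of our slow runs use the standard initialization and never overshoot. No choice of constants in the strong Wolfe conditions, or in the guarantee of approximately exact line search, excludes them.
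\end{abstract}

\section{Introduction}

We study the quadratic problem
\begin{equation}
\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12(x-x_*)^TA(x-x_*),
\end{equation}
where $A$ is symmetric with eigenvalues in $[m,L]$, $m>0$, and $\kappa=L/m$. Algorithm~\ref{alg} describes the methods of interest. Each step size is within a relative tolerance $\delta<1$ of the minimizer along the search direction.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$f$, $x_0$, a direction rule, a tolerance $\delta$}
\For{$k=0,1,2,\dots$}{
compute $d_k$ by the direction rule, with $d_0=-\nabla f(x_0)$\;
obtain any $t_k=(1-\delta_k)t_k^*$ with $|\delta_k|\le\delta$, where $t_k^*$ minimizes $f(x_k+td_k)$\;
$x_{k+1}\gets x_k+t_kd_k$\;}
\caption{Descent with line search tolerance $\delta$}\label{alg}
\end{algorithm}

Fridovich-Keil and Recht \cite{FKR} introduced approximately exact line search (AELS), which finds such a step for a constant $\delta$ by comparing function values. They showed that steepest descent and random direction search then lose only a constant factor against exact line search. Their experiments also pair AELS with quasi-Newton directions, which their analysis does not cover.

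Directions that use past steps have more to lose. With exact line search, the conjugate gradient formulas and L-BFGS reach relative error $\eps$ in $O(\sqrt\kappa\log(1/\eps))$ iterations, compared with $\Theta(\kappa\log(1/\eps))$ for steepest descent. This is a standard reason for using them, although they are normally run with inexact line searches. To our knowledge, the accuracy needed to keep the $\sqrt\kappa$ rate has not been determined for any of these methods.

We determine it for the Polak--Ribi\`ere--Polyak and Hestenes--Stiefel methods: for fixed $\eps$, the threshold is $\delta\asymp1/\kappa$. The obstruction is their tendency to restart automatically, the property for which they are usually preferred. The Fletcher--Reeves and Dai--Yuan methods lack this property, and we prove that they tolerate errors $\sqrt\kappa$ times larger. For L-BFGS we prove that no fixed tolerance and no fixed memory improve the worst-case order of steepest descent. This holds even when the memory far exceeds the number of variables.

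\subsection{Outline}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:algs} defines the direction rules. Section~\ref{sec:prelim} collects notation and standard facts. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists what remains open.

\section{Related work}\label{sec:related}

\paragraph{Conjugate gradients with inexact line search}
The classical results give global convergence under Wolfe-type conditions \cite{AB,GN,DY}, or fast local convergence of restarted methods when the line search error tends to zero \cite{Lenard}. Das Gupta et al.\ \cite{DFST} bound worst-case rates on smooth strongly convex functions with exact line search. Karimi and Vavasis \cite{KV} obtain acceleration on that class by combining conjugate gradient and accelerated gradient steps. Modified methods can terminate on quadratics without exact line search \cite{Dixon,AF}. We study the unmodified methods.

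\paragraph{Wrong starts and restarts}
Crowder and Wolfe \cite{CW} and Powell \cite{P76} showed that a nonstandard first direction can reduce conjugate gradients on a quadratic to linear convergence. This is the closest precedent for Theorem~\ref{thm:single}, which starts in the standard way and quantifies both the perturbation and the resulting rate. Powell \cite{P77} explained the practical advantage of formulas that restart automatically. The periodic run in Theorem~\ref{thm:restart} builds on the cycles of restarted conjugate gradients studied by Forsythe \cite{Forsythe}. It also uses the relation between the spectral weights of the first and last Lanczos vectors \cite{dBG}.

\paragraph{Finite precision}
Greenbaum \cite{Greenbaum} and Musco, Musco and Sidford \cite{MMS} show that Chebyshev-type bounds for the Lanczos process survive sufficiently small rounding errors. They allow more general perturbations than we do, but do not identify a threshold for step size errors or distinguish between the nonlinear formulas.

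\paragraph{Quasi-Newton methods}
Rodomanov \cite{Rod} and Jin, Jiang and Mokhtari \cite{JJM} give global complexity bounds for full-memory BFGS with inexact line search. On a quadratic, with initial Hessian approximation $mI$ and Wolfe steps, Corollary~5.3 of \cite{JJM} gives $O(n\log\kappa+\log(1/\eps))$ iterations. Theorem~\ref{thm:lbfgs} shows that L-BFGS has no comparable bound, even for $n=3$.

\section{Algorithms}\label{sec:algs}

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient rule sets $d_{k+1}=-g_{k+1}+\beta_kd_k$. The formulas of Fletcher--Reeves \cite{FR}, Dai--Yuan \cite{DY}, Polak--Ribi\`ere--Polyak \cite{PR,Polyak} and Hestenes--Stiefel \cite{HS} are
\[
\beta_k^{\rm FR}=\frac{\norm{g_{k+1}}^2}{\norm{g_k}^2},\quad
\beta_k^{\rm DY}=\frac{\norm{g_{k+1}}^2}{d_k^Ty_k},\quad
\beta_k^{\rm PRP}=\frac{g_{k+1}^Ty_k}{\norm{g_k}^2},\quad
\beta_k^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.
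\]

\begin{definition}
A conjugate gradient rule is \emph{self-restarting} if it has two properties. It agrees with FR as long as every search since the last steepest descent direction has been exact. It sets $\beta_k=0$ whenever $g_{k+1}^Ty_k=0$.
\end{definition}

Examples are PRP, HS and their nonnegative truncations \cite{GN}. FR and DY become self-restarting if they are reset to steepest descent under Powell's test $|g_{k+1}^Tg_k|\ge0.2\norm{g_{k+1}}^2$.

L-BFGS with memory $p$ \cite{Nocedal,LN} starts each iteration $k\ge1$ from the matrix $\gamma I$, with the standard scaling $\gamma=s_{k-1}^Ty_{k-1}/\norm{y_{k-1}}^2$. It applies the update
\[
W\gets\Big(I-\frac{sy^T}{s^Ty}\Big)W\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}
\]
for the last $\min(k,p)$ pairs $(s,y)$, oldest first, and sets $d_k=-Wg_k$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
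\item $F_k=2f(x_k)=g_k^TA^{-1}g_k$ is the error. It satisfies $m\norm{x_k-x_*}^2\le F_k\le\norm{g_k}^2/m$.
\item $N_k=-g_k^Td_k$ is positive exactly when $d_k$ is a descent direction.
\item The target is $F_k\le\eps F_0$, with $0<\eps\le1/2$.
\item $c$ and $C$ are positive constants that may change between occurrences. They are absolute unless stated otherwise.
\end{itemize}

\subsection{Line search tolerance}
Because $f$ is quadratic along each line,
\begin{equation}\label{eq:ls}
g_{k+1}^Td_k=-\delta_kN_k,\qquad
F_k-F_{k+1}=(1+\delta_k)t_kN_k=\frac{(1-\delta_k^2)N_k^2}{d_k^TAd_k}.
\end{equation}
Hence every $\delta_k\in[0,c_2]$ satisfies the strong Wolfe conditions with parameters $c_1\le1/2$ and $c_2$. The guarantee of AELS with scaling factor $\beta$ is $\delta_k\in[0,1-\beta^2]$ \cite[Invariant~1]{FKR}.

\subsection{Search direction properties}
With exact line search, the four conjugate gradient formulas coincide. The gradients $g_0,\dots,g_k$ are then an orthogonal basis of $\operatorname{span}\{g_0,\dots,A^kg_0\}$ as long as this space has dimension $k+1$ \cite{HS}.

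For L-BFGS we use the coordinates $e=A^{1/2}(x-x_*)$, in which $F=\norm e^2$. We represent a step $s$ by the unit vector $u=\pm A^{1/2}s/\norm{A^{1/2}s}$, whose sign is immaterial, and write $P_u=I-uu^T$. A search along $u$ replaces $e$ by $e-(1-\delta_k)(u^Te)u$.

\begin{lemma}\label{lem:lbfgs}
If the stored directions are $u_1,\dots,u_q$, oldest first, then the next L-BFGS direction is parallel to $He$, where
\begin{equation}\label{eq:H}
H=\gamma QAQ^T+\sum_{j=1}^qz_jz_j^T,\qquad Q=P_{u_q}\cdots P_{u_1},\qquad z_j=P_{u_q}\cdots P_{u_{j+1}}u_j,
\end{equation}
and $\gamma=1/(u_q^TAu_q)$. Every step satisfies $F_{k+1}\le(1-(1-\delta^2)/\kappa)F_k$. If $p=1$, the direction after an exact search is a positive multiple of the HS direction.
\end{lemma}
\begin{proof}
For $H=A^{1/2}WA^{1/2}$ the update reads $H\gets P_uHP_u+uu^T$, which gives \eqref{eq:H}. The interval $[\gamma m,\gamma L]$ contains $1$, so the spectrum stays in this interval. Therefore $(e^THe)^2\ge\norm e^2\norm{He}^2/\kappa$, which gives the rate. If $p=1$ and $u^Te=0$, then $He=\gamma P_uAe$. This is the gradient direction made conjugate to the last step.
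\end{proof}

\section{Theoretical results}\label{sec:results}

We first give tolerances that preserve acceleration and then turn to lower bounds.

\subsection{Convergence rates for conjugate gradient directions}

\begin{theorem}\label{thm:upper}
The following hold for every quadratic, every $x_0$ and all errors $|\delta_k|\le\delta$.
\begin{enumerate}
\item[(a)] If $\delta\le c/(\sqrt\kappa\log(1/\eps))$, then FR and DY reach the target within $C\sqrt\kappa\log(1/\eps)$ iterations.
\item[(b)] For every $B>0$ there is a constant $C_B$ such that, if $\kappa\ge C_B$ and $\delta\le B\eps/\kappa$, then PRP and HS reach the target within $C_B\sqrt\kappa\log(1/\eps)$ iterations.
\end{enumerate}
Until the target is reached, every direction is a descent direction.
\end{theorem}

The usual proof of the $\sqrt\kappa$ rate uses optimality over a Krylov space, which fails after one inexact step. We instead follow a scalar that exact steps conserve and bound its drift.

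\subsection{A matching lower bound}

\begin{theorem}\label{thm:restart}
Let $C/\kappa\le\delta<1$. There are a quadratic in $O(\delta^{-1/2})$ variables with condition number at most $\kappa$, a point $x_0$, and errors $\delta_k\in[0,\delta]$ for which every self-restarting rule satisfies
\[
F_k\ge\tfrac34\exp\Big(-\frac{Ck}{\sqrt\delta\,\kappa}\Big)F_0\qquad\text{for all }k.
\]
Such a rule therefore needs $\Omega(\sqrt\delta\,\kappa\log(1/\eps))$ iterations.
\end{theorem}

Since $\sqrt\delta\,\kappa=\sqrt{\delta\kappa}\sqrt\kappa$, Theorems~\ref{thm:upper}(b) and~\ref{thm:restart} locate the threshold.

\begin{corollary}
Fix $\eps$ and let $\delta$ depend on $\kappa$. As $\kappa\to\infty$, the worst-case iteration count of PRP or HS is $O(\sqrt\kappa)$ if and only if $\delta=O(1/\kappa)$.
\end{corollary}

For fixed $\eps$ and $\delta$ a small multiple of $\kappa^{-1/2}$, FR and DY need $O(\sqrt\kappa)$ iterations, while PRP and HS can need $\Omega(\kappa^{3/4})$. Adding Powell's test to FR or DY exposes them to the same lower bound. Once the multiple is large enough, a single error has a permanent effect.

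\begin{theorem}\label{thm:single}
Let $A=\operatorname{diag}(1,1/\kappa,9/\kappa)$ with $\kappa$ sufficiently large. There are a point $x_0$ and an error $\delta_1\in[0,C/\sqrt\kappa]$ such that, with every other search exact, PRP, HS and L-BFGS with memory $1$ satisfy
\begin{equation}\label{eq:slow}
F_k\ge0.6\,(1-C/\kappa)^kF_0\qquad\text{for all }k.
\end{equation}
\end{theorem}

Without that error, each of these methods would terminate in three steps.

\subsection{L-BFGS with arbitrary memory}

\begin{theorem}\label{thm:lbfgs}
Fix $p\ge1$ and $\delta\in(0,1)$. For all sufficiently large $\kappa$, there are a point $x_0$ and errors $\delta_k\in[0,\delta]$ for which L-BFGS with memory $p$ satisfies \eqref{eq:slow} on $A=\operatorname{diag}(1,1/\kappa,9/\kappa)$, with $C=C(p,\delta)$. By Lemma~\ref{lem:lbfgs}, its worst-case iteration count on quadratics is thus $\Theta(\kappa\log(1/\eps))$.
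\end{theorem}

These lower bounds concern what an acceptance condition can guarantee. They exhibit admissible steps, and we do not claim that a particular implementation selects them. For instance, a search that always finishes with quadratic interpolation is exact on these problems.

\section{Proofs of theoretical results}\label{sec:proofs}

\subsection{Convergence rates for conjugate gradient directions}

Define
\[
r_k=\frac{\beta_kN_k}{N_{k+1}},\quad q_k=\frac{F_{k+1}}{F_k},\quad \omega_k=\frac{F_k}{N_k},\quad U_k=\frac{d_k^TAd_k}{N_k},\quad \Gamma_k=\frac{d_{k+1}^TAd_k}{N_k},
\]
\[
Y_k=\frac{F_k\norm{d_k}^2}{N_k^2},\qquad Z_k=\frac{d_k^T(x_*-x_k)}{N_k},\qquad X_k=Y_k-Z_k.
\]
Also set $\theta_{k+1}=\delta_kr_k$ and $E_{k+1}=r_k\Gamma_k$, with $\theta_0=E_0=0$. Initially $Y_0=Z_0=\omega_0$, so $X_0=0$. By Cauchy--Schwarz, $|Z_k|\le\sqrt{Y_k/m}$, and hence
\begin{equation}\label{eq:CS}
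Y_k\le2|X_k|+1/m.
\end{equation}
For exact conjugate gradients $X_k$ vanishes identically, which is equivalent to an error identity of Hestenes and Stiefel \cite[Section~6]{HS}. The recursion for $\norm{d_k}^2$ used below is familiar from \cite{AB,DY}.

\begin{lemma}\label{lem:id}
For any coefficients $\beta_k$, as long as the $N_k$ are positive, we have $\norm{g_k}^2=(1-\theta_k)N_k$ and
\begin{align}
Y_{k+1}&=r_k^2q_kY_k+(1+\theta_{k+1})\omega_{k+1},\label{eq:Y}\\
X_{k+1}&=r_k\Big[X_k+\Big((r_k-1)q_k-\frac{\delta_k(1-q_k)}{1+\delta_k}\Big)Y_k+\delta_k\omega_{k+1}\Big],\label{eq:X}\\
U_{k+1}+\beta_kr_kU_k&\le(1-\theta_{k+1})L+2E_{k+1},\label{eq:U}\\
\beta_k-N_{k+1}/N_k&=\theta_k-\delta_k+(1-\delta_k)(\Gamma_k-E_k)/U_k.\label{eq:M}
\end{align}
Both terms on the left of \eqref{eq:U} are nonnegative. Identity \eqref{eq:M} does not require $N_{k+1}>0$.
\end{lemma}
\begin{proof}
By \eqref{eq:ls}, $N_{k+1}=\norm{g_{k+1}}^2+\beta_k\delta_kN_k$, which is the first claim. Expanding the square gives $\norm{d_{k+1}}^2=\beta_k^2\norm{d_k}^2+(1+\theta_{k+1})N_{k+1}$, and hence \eqref{eq:Y}. Next,
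\[
d_{k+1}^T(x_*-x_{k+1})=F_{k+1}+\beta_k\big(N_kZ_k-t_k\norm{d_k}^2\big).
\]
With \eqref{eq:ls} this becomes $Z_{k+1}=\omega_{k+1}+r_k\big(Z_k-(1-q_k)Y_k/(1+\delta_k)\big)$. Subtracting from \eqref{eq:Y} gives \eqref{eq:X}.

For \eqref{eq:U}, substitute $g_{k+1}=\beta_kd_k-d_{k+1}$ into the left side of $g_{k+1}^TAg_{k+1}\le L\norm{g_{k+1}}^2$ and divide by $N_{k+1}$. For \eqref{eq:M}, start from
\[
\norm{g_{k+1}}^2-\norm{g_k}^2=t_k(g_k+g_{k+1})^TAd_k.
\]
The left side equals $N_{k+1}-(\beta_k\delta_k+1-\theta_k)N_k$. On the right, use $t_k=(1-\delta_k)/U_k$, $g_k^TAd_k=N_k(E_k-U_k)$ and $g_{k+1}^TAd_k=N_k(\beta_kU_k-\Gamma_k)$.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $\delta\le1/2$, $\delta K\le1$ and $F_K>\eps F_0$. Suppose that $N_k>0$, $|\theta_k|\le1/2$ and $U_k\le2L$ for $k\le K$, and that $\sum_{k<K}|r_k-1|\le T$. Then $K\le C_T\sqrt\kappa\log(1/\eps)$, where $C_T$ depends only on $T$.
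\end{lemma}
\begin{proof}
Put $\Delta_k=|r_k-1|$ and $\Lambda=\log(1/\eps)$. We have $\omega_k\le2/m$. By \eqref{eq:CS} and \eqref{eq:X},
\[
|X_{k+1}|+1/m\le(1+\Delta_k)(1+2\Delta_k+6\delta)\big(|X_k|+1/m\big).
\]
Hence $Y_k\le\bar Y:=2e^{3T+6}/m$ for $k\le K$. By \eqref{eq:Y},
\[
\omega_{k+1}/2\le Y_{k+1}-Y_k+\bar Y(1-q_k+2\Delta_k).
\]
Since $\sum_{k<K}(1-q_k)\le\Lambda$ and $\omega_0=Y_0$, summation gives $\sum_{k\le K}\omega_k\le2\bar Y(1+\Lambda+2T)$.

On the other hand, \eqref{eq:ls} gives $1-q_k=(1-\delta_k^2)/(U_k\omega_k)\ge1/(3L\omega_k)$. Thus $\sum_{k<K}1/\omega_k\le3L\Lambda$. Cauchy--Schwarz now yields $K^2\le6L\bar Y\Lambda(1+\Lambda+2T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may take $\delta$ equal to its stated upper bound.

(a) Let $F_K>\eps F_0$ and $K\le c_0/\delta$, where $c_0$ is a small absolute constant. For DY, $N_{k+1}=\norm{g_{k+1}}^2/(1-\delta_k)$ and $r_k=1$. For FR, the ratios $\sigma_k=N_k/\norm{g_k}^2$ obey $\sigma_{k+1}=1+\delta_k\sigma_k$. So $|\sigma_k-1|\le2\delta$, and $r_k=\sigma_k/\sigma_{k+1}$. In both cases $N_k>0$, $r_k=1+O(\delta)$ and $\theta_k=O(\delta)$.

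Let $\bar E=\max_{k\le K}|E_k|$. The left side of \eqref{eq:M} is $\beta_k(1-1/r_k)$. Together with \eqref{eq:U}, this gives
\[
|E_{k+1}-E_k|\le C\delta\big(|E_k|+U_k+\beta_kr_kU_k\big)\le C\delta(L+\bar E)\qquad(k<K).
\]
Therefore $\bar E\le Cc_0(L+\bar E)$. For small $c_0$ we get $\bar E\le L/4$, and so $U_k\le2L$. Lemma~\ref{lem:rate} gives $K\le C\sqrt\kappa\log(1/\eps)$. If $c$ is small, this bound is below $c_0/\delta-1$. The target is therefore reached before the restriction on $K$ takes effect.

(b) Let $F_K>\eps F_0$ and $K\le1/\delta$. Put $\varphi_k=(F_k-F_{k+1})/F_0$ and $\bar r_k=\max(1,|r_0|,\dots,|r_{k-1}|)$. We show by induction on $k<K$ that
\begin{equation}\label{eq:ind}
N_{k+1}>0,\qquad |r_k-1|\le C_1\bar r_k(\delta+B\varphi_k),
\end{equation}
with $C_1$ absolute. If this holds for all earlier indices, then $\bar r_k\le r_*:=e^{C_1(1+B)}$. Taking $\kappa$ large in terms of $B$ makes $\delta r_*(1+B)$ as small as we need.

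For $j\le k$ we have $|\theta_j|\le\delta\bar r_k$ and $\Gamma_j=(\beta_j-\beta_j^{\rm HS})U_j$. Thus $\Gamma_j=0$ for HS, while for PRP
\[
(1-\delta_j)\Gamma_j=\beta_jU_j(\theta_j-\delta_j).
\]
In either case \eqref{eq:U} gives $|E_k|\le C\delta\bar r_k(L+|E_k|)$. Hence $|E_k|\le C\delta\bar r_kL$ and $U_k\le2L$.

Set $b_k=\beta_kN_k/\norm{g_{k+1}}^2$, so that $N_{k+1}=(1+\delta_kb_k)\norm{g_{k+1}}^2$. Identity \eqref{eq:M} becomes
\[
(1-\vartheta)b_k=1+\Big(\theta_k-\delta_k-\frac{(1-\delta_k)E_k}{U_k}\Big)\frac{N_k}{\norm{g_{k+1}}^2},
\]
where $\vartheta=\delta_k$ for HS and $\vartheta=\theta_k$ for PRP. The bracket is $O(\delta\bar r_kL/U_k)$. Also $N_k/U_k\le2\varphi_kF_0$ by \eqref{eq:ls}, and $\norm{g_{k+1}}^2\ge m\eps F_0$. It follows that $|b_k-1|\le C\bar r_k(\delta+B\varphi_k)$. In particular $|\delta_kb_k|\le1/2$. Since $r_k=b_k/(1+\delta_kb_k)$, this proves \eqref{eq:ind}.

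The bounds on $\theta_k$ and $U_k$ also hold at $k=K$. Lemma~\ref{lem:rate} applies with $T=C_1r_*(1+B)$. For large $\kappa$ its bound is below $1/\delta-1=\kappa/(B\eps)-1$, and we conclude as in (a).
\end{proof}

\subsection{A matching lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
We construct a cycle of exact steps followed by one slightly short step. The short step triggers a restart, and the new gradient is a multiple of $g_0$ up to the signs of its coordinates.

\emph{The spectrum.} Let $\ell$ be a large integer and $h=\ell^{-2}$. Assume that $m=4/\kappa$ is at most a small constant times $h$. Put $\chi_i=\sin^2(i\pi/2\ell)$ for $0\le i\le\ell$, so that $i^2h\le\chi_i\le3i^2h$. Let $A$ be diagonal with the \emph{lower} eigenvalues
\[
m,\quad h,\quad 2h+\chi_0,\ \dots,\ 2h+\chi_\ell
\]
and the \emph{upper} eigenvalues $3$ and $3+\eta$, where $\eta\in(0,1]$ will be chosen. List all of them as $\lambda_0<\dots<\lambda_J$, with $J=\ell+4$. Set $\pi_i=\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$.

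Let $\Pi=\prod_{i\ge1}\chi_i\le1$. The $\chi_i$ are Chebyshev points, so $\prod_{j\ne i}|\chi_i-\chi_j|$ equals $\Pi$ at the endpoints and $\Pi/2$ elsewhere \cite[Section~5]{BT}. The weight of $2h+\chi_i$ is therefore at most $C/(\Pi h^2(1+i^2)^2)$. Since $\prod_{i\ge1}(1+2h/\chi_i)\le C$, both $\pi_0$ and $\pi_1$ are $\Theta(1/(\Pi h^2))$. Uniformly in $\eta$,
\begin{equation}\label{eq:weights}
\sum_{\rm lower}\pi_i\le C\pi_0,\qquad ch\pi_0\le\sum_{\rm lower}\pi_i\lambda_i\le Ch\pi_0.
\end{equation}

\emph{The choice of $\eta$.} Let $\E$ denote the average over eigenvalues with weights proportional to $\pi_i/|2-\lambda_i|$. Note that $|2-\lambda_i|\in[1/2,2]$. Put $\lambda_H=1/\E[1/\lambda]$, which is less than $\E\lambda$, and
\[
\Phi(\eta)=\E[(2-\lambda)(\lambda-\lambda_H)]=(2-\E\lambda)(\E\lambda-\lambda_H)-\operatorname{Var}\lambda.
\]
The sign of $\Phi$ is that of
\begin{equation}\label{eq:balance}
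\sum_{\rm lower}\pi_i(\lambda_i-\lambda_H)-\sum_{\rm upper}\pi_i(\lambda_i-\lambda_H).
\end{equation}
At $\eta=1$, each upper weight is at most $1\le Ch^2\pi_0$, and so $\lambda_H\le Cm$. Then \eqref{eq:balance} is at least $(ch-Cm-Ch^2)\pi_0>0$. As $\eta\to0$, the upper weights diverge and $\E\lambda\to3$, so $\Phi<0$. Choose $\eta$ with $\Phi(\eta)=0$.

Then $\lambda_H<\E\lambda<2$. By \eqref{eq:weights} and \eqref{eq:balance}, the upper weights sum to at most $Ch\pi_0$. Consequently $\E\lambda\le Ch$.

\emph{The cycle.} Give $g_0$ the coordinates $\sqrt{\pi_i|2-\lambda_i|}$, and let $\bar g\ne0$ be the gradient after $J$ exact steps. It is orthogonal to $A^jg_0$ for $j<J$. For those $j$, the divided difference identity gives $\sum_i(-1)^i\pi_i\lambda_i^j=0$. So the coordinates of $\bar g$ are proportional to $(-1)^i\sqrt{\pi_i/|2-\lambda_i|}$, and $\E$ is the spectral average of $\bar g$. Define
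\[
g'=\frac{(2I-A)\bar g}{2-\lambda_H}.
\]
Since $A\bar g$ is orthogonal to $g_0,\dots,g_{J-2}$, we can write $g'=\alpha\bar g+\delta'g_{J-1}$.

The vectors $g'$, $\bar g$ and $g_{J-1}$ have the same inner product with $A^{-1}\bar g$. For $g'$ this is the definition of $\lambda_H$, and for $g_{J-1}$ it follows from $\bar g^Td_{J-1}=0$. Hence $\alpha=1-\delta'$. Taking the inner product with $\bar g$ gives
\[
\delta'=\frac{\E\lambda-\lambda_H}{2-\lambda_H}\in(0,Ch].
\]
Thus $J-1$ exact steps, followed by a step with error $\delta'$, produce $g_J=g'$. The vector $y_{J-1}$ is parallel to $\bar g-g'$, and
\[
g'^T(\bar g-g')=\norm{\bar g}^2\,\Phi(\eta)/(2-\lambda_H)^2=0.
\]
So the method restarts.

The coordinates of $g'$ are those of $g_0$ multiplied by $\rho(-1)^i\operatorname{sign}(2-\lambda_i)$, for some scalar $\rho$. Sign changes commute with $A$. The same errors therefore repeat the cycle, and each cycle multiplies $F$ by $\rho^2$.

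\emph{The rate.} From $\bar g^T(x_J-x_0)=0$ we obtain
\[
\rho\sum_i\operatorname{sign}(2-\lambda_i)\frac{\pi_i}{\lambda_i}=\sum_i(-1)^i\frac{\pi_i}{\lambda_i}.
\]
Both sums equal $\pi_0/m+O(\pi_0/h)$, so $\rho\ge1-Cm/h$. Take the smallest sufficiently large $\ell$ with $Ch\le\delta$. Then $h=\Theta(\delta)$, and our assumption on $m$ follows from $\delta\kappa\ge C$. The bound $F_k\ge\rho^{2\lceil k/J\rceil}F_0$ gives the theorem.
\end{proof}

\subsection{A limiting model in three variables}\label{sec:model}

The remaining proofs use the coordinates $e$ of Section~\ref{sec:prelim}. Write $\mu=1/\kappa$ and $A=aa^T+\mu D$, where $a$ is the first basis vector and $D=\operatorname{diag}(0,1,9)$. We will keep the search directions almost orthogonal to $e$, so we rescale to make their small component along $e$ visible.

Choose an orthonormal frame $(a,w,\nu)$ and a scale $R>0$. Give $z=z_aa+z_ww+Rz_\nu\nu$ the coordinates $(z_a,z_w,z_\nu)$. We call $(z_a,z_w)$ its \emph{planar part} and $z_\nu$ its \emph{height}. Define
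\[
G(z)=\frac{e^Tz}{R\,e^T\nu}=G_az_a+G_wz_w+z_\nu,\qquad M=\frac{\mu\,\nu^TD\nu}{R^2},\qquad \xi=(0,0,1).
\]

\begin{lemma}\label{lem:model}
Suppose that $G_a$, $G_w$, $M$ and the coordinates of the stored directions are bounded, and that the newest direction $u$ has $u_a$ bounded away from zero. As $R\to0$, the following formulas hold with uniform error $O(R)$.
\begin{enumerate}
\item The inner product is $\ip z{z'}=z_az'_a+z_wz'_w$. Thus $\ip uu=1$ and $P_uz=z-\ip uzu$.
\item A search along $u$ replaces $G$ by $G-(1-\delta_k)G(u)\ip u\cdot$. In particular it multiplies $G(u)$ by $\delta_k$. Call the new value $b$.
\item With the updated $G$, the next L-BFGS direction is the normalization of
\begin{equation}\label{eq:dir}
bu+d^\circ,\qquad d^\circ=\sum_{j=0}^{q-1}G(z_j)z_j+\gamma M\xi,
\end{equation}
where $\gamma=u_a^{-2}$, $z_0=\sqrt\gamma\,Qa$, and the other $z_j$ are as in \eqref{eq:H}.
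\item $Ae/(Re^T\nu)=(G_a,0,M)$ and $\norm{\nabla f}^2/(Re^T\nu)^2=G_a^2+M$.
\end{enumerate}
Moreover, each search multiplies $F$ by at least $1-O(R^2)$.
\end{lemma}
\begin{proof}
The true inner product is $\ip z{z'}+R^2z_\nu z'_\nu$, and a search multiplies $e^T\nu$ by $1+O(R^2)$. This gives the first two statements. Next, $e/(e^T\nu)=\nu+O(R)$ and $Q^T\nu=\nu+O(R)$. Since $\mu=O(R^2)$, the vector $\mu QDQ^Te/(Re^T\nu)$ has coordinates $M\xi+O(R)$. With \eqref{eq:H} this gives the third statement, and with $Q=I$ it gives the fourth. Finally, $(u^Te)^2\le R^2G(u)^2\norm e^2$.
\end{proof}

We call these formulas, without their errors, the \emph{model}. We will also change coordinates in three ways.
\begin{itemize}
\item A \emph{shear} by $\sigma$ rotates $(w,\nu)$ through the angle $\sigma R$. In the model it replaces $z_\nu$ by $z_\nu-\sigma z_w$, and $G_w$ by $G_w+\sigma$.
\item A \emph{rescaling} by $\rho>0$ replaces $R$ by $\rho R$. It divides all heights, $G_a$ and $G_w$ by $\rho$, and divides $M$ by $\rho^2$.
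\item A \emph{reflection} replaces $w$ by $-w$.
\end{itemize}

\paragraph{The first two steps}
In the standard basis, take $w=(0,1,3)/\sqrt{10}$ and $\nu=(0,3,-1)/\sqrt{10}$. Then $D(0.6w+0.8\nu)=3w$. For a fixed $\phi\in(0,\pi/2)$, put
\[
\bar a=a\cos\phi-w\sin\phi,\qquad \bar w=a\sin\phi+w\cos\phi,\qquad e_0=0.6w+0.8\nu-3\mu a\cot\phi.
\]
The first direction, $Ae_0$, is parallel to $\bar a$. Let $\delta_0,\delta_1=O(\sqrt\mu)$, and write $b_0=\delta_0\bar a^Te_0$ and $k_0=0.6\cos\phi$. By \eqref{eq:H}, the second L-BFGS direction is parallel to $b_0\bar a+k_0\tan^2\!\phi\,\bar w+O(\mu)$. After the second search,
\begin{equation}\label{eq:e2}
e_2=b_0(1-\cot^2\phi)\,\bar a+\delta_1k_0\,\bar w+0.8\nu+O(\mu).
\end{equation}
If $\delta_0=0$, the same holds for PRP and HS. In all cases $F_2/F_0\to0.64$ as $\mu\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Take $\phi=\pi/4$ and $\delta_0=0$, and choose $R$ so that $M=1$. By \eqref{eq:e2}, there is a positive $\delta_1=O(\sqrt\mu)$ for which $(G_a,G_w)\to(2,2)$. The direction just searched tends to $(1,1,0)/\sqrt2$. We compute the next steps in the model, using exact searches.

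For HS, making $(2,0,1)$ conjugate to the last direction gives $(1,-1,1)$. The search along it gives $(G_a,G_w)=(3/2,5/2)$. The next direction is
\[
(3/2,0,1)-\tfrac34(1,-1,1)=(3,3,1)/4.
\]

For PRP, the ratio $\beta_k^{\rm PRP}/\beta_k^{\rm HS}=(1-\delta_k)N_k/\norm{g_k}^2$ tends to $1$ at $k=1$ and to $1/5$ at $k=2$. The two directions are therefore $(1,-1,1)$ and $(27,3,17)/20$. One more search gives $G_a=-36/41$. From here on PRP agrees with HS, and the next direction has $w$ coordinate $(36/41)(81/738)\ne0$.

For L-BFGS with memory $1$, formula \eqref{eq:dir} gives $(2,2,2)$. The search along it gives $G_a=-1/2$. The next direction is the HS direction $(-1,1,5)/4$.

In each case we reach an index $j\le4$ at which the preceding search was exact and $d_j$, suitably scaled, is the HS direction with a nonzero limiting $w$ coordinate. So $|w^TA^{1/2}d_j|\ge c\sqrt{\mu F_j}$, which implies $\norm{d_j}^2\ge cF_j$. Also $N_j=\norm{g_j}^2\le C\mu F_j$. Hence $Y_j\ge c\mu^{-2}$, and $X_j\ge Y_j-\sqrt{Y_j/\mu}\ge c\mu^{-2}$.

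For $k\ge j$, all three methods follow HS with $\delta_k=\theta_k=E_k=\Gamma_k=0$. Then \eqref{eq:M} gives $r_k=1$, and \eqref{eq:X} gives $X_k=X_j$. By \eqref{eq:CS} and $|Z_k|\le\sqrt{Y_k/\mu}$, $Y_k$ stays of the same order as $X_j$, so $Y_k\ge c\mu^{-2}$. Finally,
\[
1-q_k=\frac{N_k^2}{F_k\,d_k^TAd_k}\le\frac1{\mu Y_k}\le C\mu.\qedhere
\]
\end{proof}

\subsection{L-BFGS with arbitrary memory}

Short steps can make L-BFGS repeat almost the same direction until its memory holds nothing else. We arrange for this direction to be close to $a$. The method then works in the plane spanned by that direction and $a$, which is almost orthogonal to $e$. A few steps in this plane set up the next repetition.

\begin{proof}[Proof of Theorem~\ref{thm:lbfgs}]
Theorem~\ref{thm:single} covers $p=1$, so let $p\ge2$. We first construct a cycle in the model. Let $h>0$ be small. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $p$ and $\delta$, and $x\approx y$ means $x=y(1+O(\sqrt h))$. In the current frame, $\bar a$ and $\bar w$ are defined as above with $\sin\phi=h^3$.

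A \emph{state} consists of $G$, $M$ and the last $p$ directions, of which the newest, $u$, has not yet been searched. Call it \emph{flat} if
\[
G_w=1,\qquad h^3\le|G(u)|\le h,\qquad \tfrac12\le M/h^{11}\le2,
\]
and there is a sign $\varsigma$ such that each of the $p$ directions $z$ satisfies
\[
z_a>0,\qquad |z_w-\varsigma h^3|\le h^{7/2},\qquad |z_\nu|\le h^7.
\]
We show that $5p+2$ searches with errors in $[0,\delta]$ lead from any flat state to one that satisfies all these inequalities with room to spare. Put $\rho=(M/h^{11})^{1/2}$.

Two observations are used throughout. First, a projection does not increase planar length, and $P_uu=0$. We may therefore compute $z_j$ by projecting $u_j-u_{j+1}$, and $Qa$ by projecting $a-u_1$. Second, $z_0,\dots,z_{q-1}$ and $d^\circ$ are orthogonal to the newest direction. So $d^\circ$ does not depend on the latest search error, which affects \eqref{eq:dir} only through $b$.

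\emph{Stage 1: a small turn.} In a flat state, $z_0$ has $a$ coordinate $O(h^6)$, $w$ coordinate $\approx-\varsigma h^3$, and height $O(h^7)$. The other $z_j$ have planar length $O(h^{7/2})$ and height $O(h^7)$. Since $G_a=O(h)$,
\[
d^\circ_a=O(h^9),\qquad d^\circ_w\approx G(d^\circ)\approx h^6,\qquad d^\circ_\nu=O(h^{10}).
\]
Choose the error in $(0,2h]$ that gives $|b|=h^4/\rho$. The new direction $v$ is the normalization of $u+d^\circ/b$. Writing $s=v_w$, we have
\[
|s|\approx\rho h^2,\quad v_a\approx1,\quad v_\nu=O(h^6),\quad G(v)\approx s,\quad G_a=O(h^3),\quad G_w\approx1.
\]

\emph{Stage 2: a turn onto $\bar w$.} Because $p\ge2$, one of the $z_j$ is now $P_vu$. Its $w$ coordinate and its value under $G$ are both $\approx-s$, and its height is $O(h^6)$. The others, including $z_0$, have planar length $O(h^3)$ and height $O(h^7)$. Hence
\[
d^\circ_w\approx s^2,\qquad d^\circ_a=-s\,d^\circ_w/v_a,\qquad d^\circ_\nu=O(h^8).
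\]
The planar part of $bv+d^\circ$ points along $\bar w$ when
\[
b=\frac{d^\circ_w\tan\phi-d^\circ_a}{v_a-s\tan\phi}\approx s^3.
\]
The required error is $b/G(v)\approx s^2$, which lies in $(0,\delta]$. After this search, $G(\bar a)\approx-s$.

The new direction has height $O(h^4)$. A shear by $O(h^4)$ makes it exactly $\bar w$. The shear preserves $G(\bar a)\approx-s$, the bound $v_\nu=O(h^6)$, and the bound $O(h^7)$ on the older heights.

\emph{Stage 3: an exact search along $\bar w$.} Now $\gamma=h^{-6}$. Each $z_j$ in \eqref{eq:dir} is orthogonal to $\bar w$, so it has the form $\alpha\bar a+\zeta\xi$.
\begin{itemize}
\item For $P_{\bar w}v$, we have $\alpha\approx1$ and $\zeta=O(h^6)$.
\item Each older $z_j$ with $j\ge1$, and also $Qa$, is the image under $P_{\bar w}$ of a vector orthogonal to $v$ with planar length $O(h^2)$ and height $O(h^6)$. The planar angle between $v$ and $\bar a$ is $O(h^2)$, so $\alpha=O(h^4)$ and $\zeta=O(h^6)$.
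\item For $z_0=h^{-3}Qa$, it follows that $\alpha=O(h)$ and $\zeta=O(h^3)$.
\end{itemize}
We have $G(z_j)=\alpha G(\bar a)+\zeta$ and $b=0$. The vector \eqref{eq:dir} therefore has $\bar a$ component $\approx-s$ and height $\gamma M+O(h^6)\approx\rho^2h^5$. The new direction $u$ satisfies
\begin{equation}\label{eq:hinge}
u=\bar a+\tau\xi,\qquad |\tau|\approx\rho h^3,\qquad |G(u)|\approx\rho h^2,\qquad G(\bar w)=0.
\end{equation}
All stored heights are $O(h^3)$.

\emph{Stage 4: filling the memory.} Perform $p-1$ searches with error $\delta$. We claim that each new direction is $\bar a+(\tau+O(h^4))\xi$, and that $|b|=\Theta(h^2)$ at each search.

Throughout this stage $\gamma\approx1$ and $\bar w$ remains stored. Its term in \eqref{eq:dir} vanishes, because searches along these directions preserve $G(\bar w)=0$. Every other $z_j$ in \eqref{eq:dir} has zero planar part. Indeed, it is either a projection of one of the new directions, or it has been projected orthogonally to both $\bar w$ and $\bar a$. Its height is $O(h^3)$. Thus $d^\circ=O(h^6)\xi$. The direction changes by $d^\circ/b=O(h^4)\xi$, and its value under $G$ is $b+O(h^4)$. This proves the claim.

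The last $p$ directions now all have planar part $\bar a$. Also $G_w=O(h^5)$, since $G(\bar w)=0$ and $G_a=O(h^2)$. Shear so that the newest direction has height zero, which makes $|G_w|\approx\rho$. Rescale, and reflect if necessary, so that $G_w=1$. We now have $M\approx h^{11}$ and $|G(u)|=\Theta(h^2)$. For some sign $\varsigma$, all $p$ directions have $w$ coordinate $\varsigma h^3$ and height $O(h^4)$.

\emph{Stage 5: reducing the heights.} Perform four rounds of $p$ searches with error $\delta$. Suppose that at the start of a round the stored directions have $w$ coordinates $\varsigma h^3+O(h^4)$ and heights $O(h^i)$, where $4\le i\le7$. Suppose also that $G_w=1+O(h)$ and $|G(u)|=\Theta(h^2)$. A shear by $O(h^{i-3})$ makes the newest height zero and preserves these bounds.

At every step of the round, each $z_j$ in \eqref{eq:dir} has planar length $O(h^3)$ and height $O(h^i)$, so $G(z_j)=O(h^3)$. Hence $d^\circ$ has planar length $O(h^6)$ and height $O(h^{i+3})$, while $|b|=\Theta(h^2)$. Each step changes the planar part of the direction by $O(h^4)$, its height by $O(h^{i+1})$, and $G_w$ by $O(h^5)$. The new value of $G(u)$ is $b+O(h^4)$. After $p$ steps, the hypotheses hold with $i+1$ in place of $i$.

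After four rounds, rescale by $1+O(h)$ to restore $G_w=1$. The heights are $O(h^8)$, the $w$ coordinates are $\varsigma h^3+O(h^4)$, $|G(u)|=\Theta(h^2)$, and $M\approx h^{11}$. For small $h$ this state is flat, with a margin that is uniform over the initial flat states.

\emph{From the model to the method.} Fix such an $h$, and consider all the cycles constructed above. The coordinates, shears and rescalings are uniformly bounded. The rescaling factors, the values $u_a$ and the planar lengths of \eqref{eq:dir} are uniformly bounded away from zero.

Call a state of the true iteration flat if it is flat once its directions are scaled to unit planar length. In such a state $R^2\le18\mu/h^{11}$. Run the true iteration with the errors and coordinate changes prescribed by the model, choosing the last rescaling so that $G_w=1$ exactly. The cycle has fixed length, so by Lemma~\ref{lem:model} the final state differs from that of the model by $o(1)$ as $\mu\to0$, uniformly. For large $\kappa$ it is flat again. The cycle can thus be repeated forever, and each step multiplies $F$ by at least $1-C(p,\delta)/\kappa$.

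It remains to enter the cycle from the standard initialization. Use the first two steps of Section~\ref{sec:model} with $\sin\phi=h^3$ and $\delta_1=0$, and choose $R$ so that $M=h^{11}$. By \eqref{eq:e2}, there is a positive $\delta_0=O(\sqrt\mu)$ for which $|G(\bar a)|\to h^2$ and $G(\bar w)\to0$. The two stored directions tend to $\bar a$ and $\bar w$, with heights tending to zero. In the limit $z_0=0$ and $z_1=\bar a$, so \eqref{eq:dir} gives the third direction $\bar a\pm h^3\xi$. This is \eqref{eq:hinge} with $\rho=1$. Stages 4 and 5, with the same continuity argument, then lead to a flat state. Since $F_2/F_0\to0.64$, we obtain \eqref{eq:slow}.
\end{proof}

\section{Conclusions}\label{sec:concl}

A step within a constant factor of the line minimizer suffices for steepest descent, but it does not preserve the acceleration of PRP, HS or L-BFGS, even on quadratics. For a fixed target accuracy, PRP and HS require a tolerance of order $1/\kappa$, and this order is sufficient. FR and DY tolerate order $\kappa^{-1/2}$. L-BFGS with any fixed tolerance and memory has the worst-case order of steepest descent.

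Three questions remain open. We have not shown that $\kappa^{-1/2}$ is the largest tolerance for FR and DY. We do not know the sharp dependence of the thresholds on $\eps$. For L-BFGS, we have shown that the tolerance must vanish as $\kappa$ grows, but have not determined the exact rate.

\end{document}
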